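# A Second-Moment Proof of the Regret Bound for Online Contextual Influence Maximization With Costly Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online contextual influence maximization with costly observations, a learner repeatedly seeds a network whose edge probabilities are unknown Hölder continuous functions of a context, and pays for every outcome it inspects. Sarıtaç, Karakurt, and Tekin gave sublinear regret bounds for two algorithms for this problem, one with edge-level and one with node-level feedback. We give a short, self-contained proof of both bounds. It rests on the fact that whenever these algorithms exploit, the number of samples behind each estimate is equal to a deterministic number. One variance computation then controls the estimation error, and no tail bound is needed. The algorithms, parameters, and assumptions are unchanged, and the estimation term of the bound decreases by a factor of $\sqrt2\pi m$, where $m$ is the number of edges. The proof also avoids a conditioning step that is invalid in the original argument.**

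***Index Terms*—Influence maximization, contextual bandits, costly observations, second moment, regret bounds.**

## I. Introduction

An advertiser who runs a series of campaigns on a social network must decide whom to approach first in each of them. How likely one user is to persuade another depends on the product, and finding out costs money. Sarıtaç, Karakurt, and Tekin [1] modeled this situation and designed two learning algorithms for it: COIN-CO-EL, which pays to inspect edges, and COIN-CO-NL, which pays to inspect nodes. Their main result [1, Th. 3] and its node-level counterpart [1, Th. 5] are explicit regret bounds of order $T^{(2\theta+d)/(3\theta+d)}$, valid for every sequence of contexts. Here $T$ is the horizon, $\theta$ is the Hölder exponent, and $d$ is the dimension of the context.

Most of the work in [1] concerns the exploitation epochs. The regret of such an epoch is bounded by the largest estimation error over the edges. The tail of this maximum is bounded conditionally on exploitation, and the tail bound is then integrated.

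Our starting point is that the algorithms stop paying for an edge as soon as its quota of samples is met, and exploit only when all quotas for the current context are met. In an exploitation epoch, the sample size is therefore *equal* to the quota, whereas the exploitation analysis of [1] uses only that it is at least the quota. So the noise in an estimate is a sum of orthogonal terms divided by a constant. Once the errors of different edges are added rather than maximized, the variance of this sum is all that is needed.

This paper makes the following contributions:

- We prove [1, Ths. 3 and 5] together, with a smaller explicit bound, using only a coupling, a count, and a variance.
- We show that the conditional estimate [1, Lemma 4] can fail. Our proof does not use it, so the two theorems stand.

The lower bound [1, Th. 4] is a separate result and is not treated here.

Section II discusses earlier work, and Section III fixes the model. Section IV states the approximation guarantee. Section V describes the algorithms and states the regret bound, and Section VI concludes. Appendices A and B contain the entire proof.

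## II. Related Work

### A. Influence Maximization

The live-edge description of the independent cascade model is due to Kempe, Kleinberg, and Tardos [3]. The proof in [1] imports from [4] the fact that the influence spread is Lipschitz in the maximum norm of the edge probabilities. We use the $\ell_1$ version, which is also known [5], and prove it by the standard coupling through shared uniform variables (see, e.g., [6]). Finer inequalities, weighted by the probability that an edge is reached, are established by longer arguments in [7] and [8]. Wang and Chen [8] point out that passing to the $\ell_1$ norm saves powers of $m$. They also single out the property that an outcome does not depend on whether it is triggered.

### B. Multi-Armed Bandits

The combination of a uniform context partition with a control function appears in [9]. It was applied to influence maximization with free observations in [2], the conference version of [1]. The analyses in [4], [7], and [8] concern optimistic algorithms with free feedback, and do not cover the algorithms considered here. The only earlier proof of [1, Ths. 3 and 5] that we know of is the one in [1].

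We retain two elementary arguments of [1] and give them in full: the count of exploration epochs, and the comparison of the chosen seed set with an optimal one. Our variance computation is the classical one behind Wald's second identity [10]. The bias that conditioning causes in adaptively collected samples is studied in [11]. What we add is the observation that the exact sample size allows this computation to replace the whole concentration argument. Table I compares the two proofs.

**TABLE I. Comparison of the two proofs**

| | Proof in [1] | This proof |
|---|---|---|
| Sensitivity of the spread | Cited from [4] | Proved by a coupling |
| Sample size when exploiting | At least $D(t)$ | Exactly $\lceil D(t)\rceil$ |
| Estimation error | Upper and lower envelopes, Hoeffding's inequality, union of tail events, arctangent integral | One variance |
| Samples conditioned on exploitation | Yes | No |
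| Coefficient of the estimation term | $\pi m^2n/\sqrt2$ | $mn/2$ |

## III. Problem Description

### A. Definition of the Influence

Let $G(V,E)$ be a directed graph with $n$ nodes, $m$ edges, and no loops, and let $1\le k<n$. The edge $(i,j)$ has *tail* $i$ and *head* $j$, and $j$ is a *child* of $i$.

Given $p\in[0,1]^E$, draw independent variables $\xi_e$ uniformly from $[0,1)$, and call $e$ *live* if $\xi_e<p_e$. A node is *active* if it can be reached from the seed set $S$ along live edges; in particular, seeds are active. This is the independent cascade model, with the coin of each edge tossed in advance. The *influence spread* $\sigma(p,S)$ is the expected number of active nodes outside $S$. We write
$$\sigma^*(p):=\max_{|S|=k}\sigma(p,S)\le n-k .$$

Each context $x\in[0,1]^d$ determines an unknown vector $p^x\in[0,1]^E$.

*Assumption 1:* For some $L\ge0$ and $\theta>0$, we have $|p^x_e-p^{x'}_e|\le L\|x-x'\|_2^\theta$ for all edges $e$ and all contexts $x,x'$.

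Fix an arbitrary sequence of contexts $x_1,\dots,x_T$, and put $p_t:=p^{x_t}$. In epoch $t$, the learner sees $x_t$ and chooses a seed set $S_t$. A cascade then runs with probabilities $p_t$ and fresh variables $\xi_{t,e}$, independent of the learner's own randomization. The *outcome* of edge $e$ is its coin $a_{t,e}:=\mathbf 1\{\xi_{t,e}<p_{t,e}\}$.

### B. Definition of the Reward and the Regret

Each observation costs $c\ge0$. With *edge-level feedback*, the learner sees the active nodes for free, and may buy the outcome of any edge with an active tail. With *node-level feedback*, it may buy the state of a node after a given step of the cascade.

*Definition 1:* Let $\alpha,\beta\in(0,1]$. An *$(\alpha,\beta)$-approximation algorithm* maps any $\hat p\in[0,1]^E$ to a random $k$-element set $\hat S$ such that $\sigma(\hat p,\hat S)\ge\alpha\sigma^*(\hat p)$ with probability at least $\beta$. Each call uses fresh randomness.

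If the learner buys $B_t$ observations in epoch $t$, its *$(\alpha,\beta)$-regret* is
$$R(T):=\sum_{t=1}^T(r_t+cB_t),\qquad r_t:=\alpha\beta\,\sigma^*(p_t)-\sigma(p_t,S_t).$$

## IV. Approximation Guarantee

The loss caused by running the approximation algorithm on the wrong probabilities is bounded by a sum with one term per edge.

*Theorem 1:* Let $p,\hat p\in[0,1]^E$, and let $\hat S$ be the output of an $(\alpha,\beta)$-approximation algorithm on $\hat p$. Then
$$\alpha\beta\,\sigma^*(p)-\mathbb E[\sigma(p,\hat S)]\le\beta(1+\alpha)\,n\sum_{e\in E}|\hat p_e-p_e| .$$

*Proof:* See Appendix A. ■

## V. Contextual Online Influence Maximization With Costly Feedback

### A. The Algorithms

Both algorithms of [1] take a positive integer $q$ and a positive nondecreasing *control function* $D(t)$. They partition $[0,1]^d$ into $q^d$ cubes of side $1/q$. Let $Q_t$ be the cube that contains $x_t$.

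For each cube and each edge, a *counter* records how many outcomes of that edge have been observed with the context in that cube. At the start of epoch $t$, let $N_{t,e}$ be the counter of $(Q_t,e)$, and let $\hat p_{t,e}$ be the average of the corresponding outcomes (zero if there are none). The set of *under-explored* edges is
$$Y_t:=\{e\in E:N_{t,e}<D(t)\},$$
and $U_t$ is the set of their tails. We write $Z_t$ for the set of edges observed in epoch $t$.

If $Y_t=\emptyset$, both algorithms *exploit*: they obtain $S_t$ by running the approximation algorithm on $\hat p_t$, and they observe nothing. Otherwise they *explore*, as follows.

*1) COIN-CO-EL:* If $|U_t|\ge k$, then $S_t$ consists of $k$ random nodes of $U_t$. If $|U_t|<k$, the approximation algorithm completes $U_t$ to a set $S_t$ of $k$ nodes. The set $Z_t$ consists of the edges of $Y_t$ whose tails are active.

*2) COIN-CO-NL:* The set $S_t$ consists of at most $k$ nodes with pairwise disjoint sets of children. Nodes of $U_t$ have priority, so at least one of them is a seed. The set $Z_t$ consists of the edges of $Y_t$ whose tails are seeds. The outcome of each such edge is read by one query of its head after the first step of the cascade. (The seeds in [1] are chosen to make this reading exact, so it is understood that a queried head is not itself a seed. A single seed always qualifies.)

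In all cases, $Z_t\subseteq Y_t$ and $B_t=|Z_t|$.

### B. Upper Bounds on the Regret

Put $\kappa:=m/k+1$ for COIN-CO-EL and $\kappa:=m$ for COIN-CO-NL, and let
$$A:=\alpha\beta(n-k)\kappa+cm,\qquad C:=\beta(1+\alpha)mn .$$

*Theorem 2:* Under Assumption 1, for every sequence of contexts, both algorithms satisfy
$$\mathbb E[R(T)]\le A\,q^d\lceil D(T)\rceil+C\sum_{t=1}^T\left(\frac{Ld^{\theta/2}}{q^{\theta}}+\frac1{2\sqrt{D(t)}}\right).\tag{1}$$
In particular, let $\rho:=\theta/(3\theta+d)$, $q=\lceil T^{1/(3\theta+d)}\rceil$, and $D(t)=(c+1)^{-2/3}t^{2\rho}$. Then
$$\mathbb E[R(T)]\le A\,q^d\lceil D(T)\rceil+C\left(Ld^{\theta/2}+\frac12\cdot\frac{(c+1)^{1/3}}{1-\rho}\right)T^{1-\rho}.\tag{2}$$

*Proof:* See Appendix B. ■

*Remark 1:* We have $1-\rho=(2\theta+d)/(3\theta+d)$. Replacing the factor $\frac12$ in (2) by the larger number $\pi m/\sqrt2$ gives exactly the bounds of [1, Ths. 3 and 5]. These therefore follow for all $T$ and $c$.

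Moreover, $q^d\le2^dT^{1-3\rho}$, and $\lceil D(T)\rceil\le2D(T)$ once $D(T)\ge1$. From that horizon on, (2) is $O((c+1)^{1/3}T^{1-\rho})$ uniformly in $c$ and $T$. This is the rate written $O(c^{1/3}T^{(2\theta+d)/(3\theta+d)})$ in [1].

The context-free bounds [1, Cors. 1 and 2] follow as well.

*Corollary 1:* Suppose that $p^x$ does not depend on $x$, as is the case when $\theta>1$. With $q=1$ and $D(t)=(c+1)^{-2/3}t^{2/3}$, both algorithms satisfy
$$\mathbb E[R(T)]\le A\lceil D(T)\rceil+\tfrac34C(c+1)^{1/3}T^{2/3}.$$

*Proof:* Take $L=0$ in (1) and use $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$. ■

*Remark 2:* Our proof multiplies $r_t$ by the indicator of exploitation, whereas [1, Lemma 4] bounds the expectation of $r_t$ conditionally on exploitation. The following example, which the proof does not need, shows that the difference matters.

Run COIN-CO-EL with an exact solver on the path $u\to v\to w$, with $p_{uv}=1/4$ and $p_{vw}=1$ in all contexts. Use the parameters of (2) with $k=\theta=d=1$, $c=0$, $\alpha\beta>1/2$, and $T=K^2$ for an integer $K\ge2$. Let one cube be visited in exactly the last $K+1$ epochs.

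Epoch $T$ exploits if and only if both edges were observed in each of the preceding $K$ epochs. This means that each time, $u$ was the seed and $(u,v)$ was live, an event of probability $8^{-K}$. On this event $\hat p_T=(1,1)$, so the solver picks $u$, whose spread is $1/2$, while the spread of $v$ is $1$. The conditional regret is thus $\alpha\beta-1/2$ for every $K$, although the bound in [1, Lemma 4] tends to zero as $K\to\infty$.

## VI. Conclusion

The rule that limits what COIN-CO-EL and COIN-CO-NL spend on observations also fixes the size of every sample they use when exploiting. As a result, one cap on the counters bounds the observation cost, the number of exploration epochs, and the variance of the estimates. The proof does not depend on how the exploring seeds are selected from $U_t$, so it also covers the selection rules of [1, Sec. VII-A].

## Appendix A: Proof of Theorem 1

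Generate the live edges for $p$ and for $\hat p$ from the same variables $\xi_e$. Edge $e$ is live for exactly one of the two with probability $|\hat p_e-p_e|$. If there is no such edge, the active sets coincide. Hence, for every $S$,
$$|\sigma(\hat p,S)-\sigma(p,S)|\le\varepsilon:=n\sum_{e\in E}|\hat p_e-p_e| .$$
With probability at least $\beta$, we therefore have
$$\sigma(p,\hat S)\ge\alpha\sigma^*(\hat p)-\varepsilon\ge\alpha\sigma^*(p)-(1+\alpha)\varepsilon .$$
A nonnegative random variable that is at least $z$ with probability at least $\beta$ has mean at least $\beta z$, whatever the sign of $z$. This gives the claim. ■

## Appendix B: Proof of Theorem 2

Put $K_t:=\lceil D(t)\rceil$. In epoch $s$, a counter grows by at most one, and only if it is below $D(s)$. Since $D$ is nondecreasing,
$$\text{no counter exceeds }K_t\text{ up to the end of epoch }t.\tag{3}$$
Exploitation requires the integers $N_{t,e}$ to be at least $D(t)$. Hence
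$$\text{if epoch }t\text{ exploits, then }N_{t,e}=K_t\text{ for every edge }e.\tag{4}$$

*First Step: Observations and Exploration*

Each observation increments one of the $mq^d$ counters, so (3) gives $\sum_tB_t\le mq^dK_T$. We deduce that at most $\kappa q^dK_T$ epochs explore.

For COIN-CO-NL, this holds because every exploration epoch has $B_t\ge1$. For COIN-CO-EL, an epoch with $|U_t|\ge k$ has $B_t\ge k$, so there are at most $mq^dK_T/k$ such epochs. Any other exploration epoch observes all of $Y_t$, and so raises the minimum of the counters of $Q_t$. By (3), this happens at most $K_T$ times per cube.

Since $r_t\le\alpha\beta(n-k)$, the exploration epochs and the observation costs together contribute at most $Aq^dK_T$ to $R(T)$.

*Second Step: Exploitation*

Fix an epoch $t$ and an edge $e=(i,j)$. For $s<t$, put
$$J_s:=\mathbf 1\{x_s\in Q_t,\ e\in Z_s\},\qquad\eta_s:=a_{s,e}-p_{s,e},\qquad M:=\sum_{s<t}J_s\eta_s ,$$
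so that $\sum_{s<t}J_s=N_{t,e}$.

The indicator $J_s$ does not depend on $\xi_{s,e}$. Indeed, $Y_s$ and $S_s$ are determined before the cascade, and a shortest live path from $S_s$ to $i$ uses no edge leaving $i$. Thus $\eta_s$ is independent of $(J_1,\dots,J_s,\eta_1,\dots,\eta_{s-1})$. It has mean zero and variance at most $1/4$. The cross terms of $M^2$ therefore have mean zero, and by (3),
$$\mathbb E[M^2]=\sum_{s<t}\mathbb E[J_s]\,\mathbb E[\eta_s^2]\le\tfrac14\mathbb E[N_{t,e}]\le\tfrac14K_t .$$
In particular, $\mathbb E|M|\le\frac12\sqrt{K_t}$.

Let $W_t$ be the indicator that epoch $t$ exploits. When $W_t=1$, (4) gives
$$\hat p_{t,e}-p_{t,e}=\frac M{K_t}+\frac1{K_t}\sum_{s<t}J_s\,(p_{s,e}-p_{t,e}).$$
The cube $Q_t$ has diameter $\sqrt d/q$, so by Assumption 1 the last term is at most $\delta:=Ld^{\theta/2}q^{-\theta}$ in absolute value. Consequently, $W_t|\hat p_{t,e}-p_{t,e}|\le\delta+|M|/K_t$ whether or not epoch $t$ exploits, and
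$$\mathbb E\big[W_t\,|\hat p_{t,e}-p_{t,e}|\big]\le\delta+\frac1{2\sqrt{D(t)}} .\tag{5}$$

*Third Step: Summation*

The history before epoch $t$ determines $W_t$ and $\hat p_t$. Applying Theorem 1 given this history, and then (5), we obtain
$$\mathbb E[W_tr_t]\le\beta(1+\alpha)n\sum_{e\in E}\mathbb E\big[W_t\,|\hat p_{t,e}-p_{t,e}|\big]\le C\left(\delta+\frac1{2\sqrt{D(t)}}\right).$$
Summing over $t$ and adding the bound of the first step proves (1). For the parameters of (2), we have $q^{-\theta}\le T^{-\rho}$ and
$$\sum_{t=1}^TD(t)^{-1/2}\le(c+1)^{1/3}\int_0^Ty^{-\rho}\,dy=\frac{(c+1)^{1/3}\,T^{1-\rho}}{1-\rho},$$
which proves (2). ■
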